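# Which Offset Spaces Make the Continuous Setting the Limit of a Regularized Kernel Method?

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized kernel method with an unpenalized offset has a continuous version, in which the expected risk replaces the empirical one. We determine the offset spaces for which this version is the large-sample limit. The regularization parameter is fixed, the spaces are separable, the loss is convex with growth of order at most $p$, and the kernels have the matching moment. First, the penalized part of the empirical solution always converges almost surely, but its limit solves a relaxed problem. Second, this limit is the continuous solution for all distributions, losses and kernels if and only if the offset space is *faithful*: it is dense in $L^1(\nu)$ whenever it interpolates all samples from $\nu$ and its kernel sections are $\nu$-integrable. Otherwise there is a noise-free classification problem on which the method, however tuned, never has smaller hinge risk than the zero function. Third, a factorial offset space with infinitely many levels per factor is faithful if and only if it has at most two maximal terms. Finally, the positive results cannot be extended to the risk of the fitted offset, already for the hinge loss and affine offsets in the plane.

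**Keywords:** statistical learning, reproducing kernel Hilbert spaces, offset space, convex duality, fixed effects

## 1. Introduction

Given examples $(x_i,y_i)_{i=1}^n$ drawn independently from a distribution $\rho$, a regularized kernel method with offset solves

$$\min_{(f,g)\in\mathcal H\times\mathcal B}\ \frac1n\sum_{i=1}^n V(y_i,f(x_i)+g(x_i))+\lambda\|f\|_{\mathcal H}^2 . \tag{1}$$

Here $V$ is a convex loss, and $\mathcal H$ and $\mathcal B$ are reproducing kernel Hilbert spaces (RKHS). De Vito et al. (2004) studied the continuous counterpart

$$\min_{(f,g)\in\mathcal H\times\mathcal B}\ \int V(y,f(x)+g(x))\,d\rho(x,y)+\lambda\|f\|_{\mathcal H}^2 . \tag{2}$$

Their representer theorem holds for infinite-dimensional $\mathcal B$ as well, and they mention offsets with jumps as an application. They motivate Problem (2) as the case of infinitely many examples, and its solution as the reference point for the sample error. They do not state a convergence theorem. We ask for which offset spaces such a theorem is true.

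One might expect trouble only when the number of fitted offset parameters is comparable to $n$. The following example shows otherwise. Let $X=\mathbb N^3$, and let $\mathcal B$ consist of the sums $g_1(x_1)+g_2(x_2)+g_3(x_3)$ with $g_t\in\ell^2$. Give the point $(0,0,0)$ probability $1/4$ and label $+1$. For $j\ge0$, give each of

$$(j+1,j,j),\qquad (j,j+1,j),\qquad (j,j,j+1)$$

probability $2^{-j-3}$ and label $(-1)^{j+1}$. There is no noise, and a sample contains only $O(\log n)$ distinct inputs. An offset fits every sample exactly, so for the square or hinge loss Problem (1) returns $f=0$. Yet $\int y\,g(x)\,d\rho=0$ for all $g\in\mathcal B$, so the resulting expected risk is at least $1$. With a Gaussian kernel and small $\lambda$, the value of Problem (2) is close to $0$. Section 6 verifies these facts and shows that no such example exists with two factors.

We make three main contributions, all for fixed $\lambda$ and under the assumptions of Section 3.

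1. We identify the almost sure limit of the penalized part and of the optimal value of Problem (1), for an arbitrary offset space (Theorem 3). Neither problem needs to have a minimizer.
2. We characterize the offset spaces for which the limit of the penalized part is always the one given by Problem (2) (Theorem 7). If it is ever wrong, then it is wrong on some noise-free problem whose samples the offset interpolates.
3. We decide the criterion for all factorial models with infinitely many levels per factor (Theorem 12). We also show that piecewise polynomials with jumps satisfy it, while continuous linear splines with infinitely many knots do not.

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4, 5 and 6 contain the three results. Section 7 shows that the risk of the fitted offset can diverge even when the criterion holds. The appendix states the standard theorems that we use.

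## 2. Relation to Earlier Work

Without offset, convergence to the continuous solution follows from the stability bound that the quantitative representer theorem provides; see Steinwart (2003) and Christmann and Steinwart (2007, Theorem 10). Later refinements, such as Hable (2012), Köhler and Christmann (2022) and Köhler (2023), also have no offset. A constant offset is treated by Steinwart (2005) and by Hush et al. (2007). Telgarsky et al. (2015) use duality to analyze unpenalized finite-dimensional classification when no minimizer exists. We know of no earlier description of the limit for a general offset space, and of no necessary and sufficient condition on that space.

That many unpenalized parameters can spoil the estimation of the others goes back to Neyman and Scott (1948). In their example each parameter is seen a bounded number of times. In the example above each parameter is seen infinitely often.

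Several ingredients come from elsewhere.

- The reweighting in Lemma 6 is a device from empirical likelihood (Owen, 2001).
- Lemma 10 uses Choquet's caps (Phelps, 2001), and the link between extremal measures and density found by Douglas (1964).
- Petrache (2020) used a summable array with vanishing margins and no finite cycle to show that cyclical monotonicity does not imply optimality in three-marginal transport. The array behind our opening example is of that kind, and we claim no novelty for it.
- Reducing a factorial model to a few small ones follows the approach of Bernstein and Sullivant (2017) to unimodularity. Encoding linear systems in three-way tables is an idea of De Loera and Onn (2006).
- Section 7 hides a small mass from the sample, as is usual in lower bounds for linear prediction (Shamir, 2015; Mourtada et al., 2021). Telgarsky (2012) noted that some good solutions of an unregularized empirical problem can have large expected loss. Our example applies to every choice of solution.

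## 3. Notation and Assumptions

### 3.1 Loss and Kernels

The input space $X$ is Polish, $Y\subset\mathbb R$ is closed, and $Z=X\times Y$. The marginal of $\rho$ on $X$ is $\nu$. All RKHS are separable and have Borel kernels. The kernels of $\mathcal H$ and $\mathcal B$ are $K$ and $K^{\mathcal B}$. We write $K_x=K(x,\cdot)$ and $\psi(x)=K^{\mathcal B}(x,\cdot)$, so that $g(x)=\langle g,\psi(x)\rangle$ for $g\in\mathcal B$.

The following hypotheses are those of De Vito et al. (2004).

**Definition 1** *The triple $(\rho,V,K)$ is* admissible *for $\mathcal B$ if, for some $p\in[1,\infty)$:*

1. *$V:Y\times\mathbb R\to[0,\infty)$ is measurable and convex in its second argument;*
2. *$V(y,w)\le a(y)+b|w|^p$ for a constant $b$ and a $\rho$-integrable function $a$;*
3. *$\int(\|K_x\|^p+\|\psi(x)\|^p)\,d\nu<\infty$.*

We let $q$ be the exponent conjugate to $p$, and $I[s]=\int V(y,s(x))\,d\rho$. We normalize the loss so that

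$$\inf_w V(y,w)=0\qquad\text{for all }y. \tag{3}$$

Subtracting the infimum changes no minimizer. It shifts the value of (1) by a sample mean, which converges to the shift in the value of (2).

A *margin loss* is a loss $V(y,w)=\phi(yw)$ on $Y=\{\pm1\}$, where $\phi$ is convex and differentiable at $0$, with $\inf\phi=0$ and $\phi'(0)<0$. The hinge, logistic and square losses are examples.

A bounded kernel is *separating* if $\int K_x\,d\mu\ne0$ for every nonzero finite signed measure $\mu$. The Gaussian kernel on a subset of $\mathbb R^d$ is separating. Composing it with a Borel injection $X\to\mathbb R$ gives a separating kernel on any $X$.

### 3.2 The Penalized Part

The optimal offset may fail to exist or to be unique, so we minimize it out. For a Borel set $A\subset X$, put

$$F_A(f)=\inf_{g\in\mathcal B}\int_{A\times Y}V(y,f+g)\,d\rho,\qquad F_n(f)=\inf_{g\in\mathcal B}\frac1n\sum_{i=1}^nV(y_i,f(x_i)+g(x_i)).$$

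These functionals are nonnegative, convex and bounded on bounded sets, hence continuous. For any such functional $\Phi$, the sum $\Phi+\lambda\|\cdot\|^2$ has a unique minimizer $f_\Phi$. If $m_\Phi$ is the minimum, strong convexity gives

$$\lambda\|f-f_\Phi\|^2\le\Phi(f)+\lambda\|f\|^2-m_\Phi\qquad(f\in\mathcal H). \tag{4}$$

We write $f_n^\lambda$ and $m_n$ for the minimizer and minimum when $\Phi=F_n$, and $f^\lambda$ and $m$ when $\Phi=F_X$. The minimum for $\Phi=F_A$ is $m(A)$. Every solution of (1) has first component $f_n^\lambda$, and every solution of (2) has first component $f^\lambda$.

### 3.3 Interpolation and Approximation by Offsets

**Definition 2**

1. *A Borel set $A\subset X$ has* finite rank *if $\psi(A)$ spans a finite-dimensional space.*
2. *An* annihilator *is a finite signed measure $\mu$ on $X$ with $\int\|\psi\|\,d|\mu|<\infty$ and $\int\psi\,d\mu=0$.*
3. *A finite positive measure $\pi$ on $X$ is* free *if, for every $n$ and $\pi^n$-almost every $(x_1,\dots,x_n)$, the vectors $\psi(x)$ at the distinct points among the $x_i$ are linearly independent.*
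4. *$\mathcal B$ is* faithful *if no annihilator $\mu\neq0$ has $|\mu|$ free.*

Annihilators are the measures that integrate every offset to zero. They are what the linear constraint (10) in the representer theorem of De Vito et al. describes.

A distribution is free when offsets can take arbitrary values on its samples. Freeness passes to absolutely continuous measures. Hence, by the Hahn–Banach theorem, $\mathcal B$ is faithful exactly when it is dense in $L^1(\pi)$ for every free $\pi$ with $\int\|\psi\|\,d\pi<\infty$.

## 4. The Large-Sample Limit

We first state what Problem (1) converges to, and then give the proof.

### 4.1 Main Theorem

Define the relaxed risk

$$\widehat F(f)=\sup\{F_A(f): A\text{ has finite rank}\}\le F_X(f).$$

Let $\widehat f^\lambda$ and $\widehat m$ be the minimizer and the minimum of $\widehat F+\lambda\|\cdot\|^2$.

**Theorem 3** *For every $\mathcal B$, every admissible $(\rho,V,K)$ and every $\lambda>0$, almost surely*

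$$\|f_n^\lambda-\widehat f^\lambda\|_{\mathcal H}\to0\qquad\text{and}\qquad m_n\to\widehat m .$$

Thus the sample detects only those restrictions on the offset that are visible on sets of finite rank. If $\mathcal B$ is finite dimensional, then $\widehat F=F_X$ and the limit is that of Problem (2), even when the latter has no minimizer.

For the usual regression losses, the limit solves Problem (2) with a larger offset space. Let $\widehat{\mathcal B}$ be the set of $u\in L^p(Z,\rho)$ with the following property: for every $A$ of finite rank, $u$ agrees almost everywhere on $A\times Y$ with some element of $\mathcal B$.

**Proposition 4** *Suppose in addition that $V(y,w)\ge b'|w|^p-a(y)$ for some $b'>0$. Then*

$$\widehat F(f)=\min_{u\in\widehat{\mathcal B}}\int V(y,f(x)+u(x,y))\,d\rho .$$

### 4.2 Proof of the Main Theorem

The upper bound on $m_n$ comes from superadditivity, and the lower bound from duality. We begin by isolating the part of a measure that lives on sets of finite rank.

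**Lemma 5** *Let $\pi$ be a finite measure on $X$. There are finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ of $\mathcal B$ with the following properties, where $E=\bigcup_kE_k$, $X_k=\psi^{-1}(E_k)$ and $X_\infty=\bigcup_kX_k$.*

1. *Every set of finite rank is contained in some $X_k$, up to a $\pi$-null set.*
2. *For $\pi^n$-almost every $(x_1,\dots,x_n)$, the vectors $\psi(x_i)$ with $x_i\notin X_\infty$ are linearly independent modulo $E$.*

**Proof** Among the countable unions $\bigcup_jA_j$ of sets of finite rank, choose one of maximal measure. Let $E_k$ be the span of $\psi(A_1\cup\dots\cup A_k)$. If $A$ has finite rank, then $A\setminus X_\infty$ is null by maximality. The span of $\psi(A\cap X_\infty)$ is a finite-dimensional subspace of $E$, so it lies in some $E_k$. This proves item 1.

Now fix $x_1,\dots,x_{i-1}$. The preimage under $\psi$ of $E+\operatorname{span}\{\psi(x_j):j<i\}$ is a countable union of sets of finite rank. Its part outside $X_\infty$ is therefore null, and item 2 follows from Fubini's theorem. ■

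A *certificate* is a pair $(\alpha,c)\in L^q(Z,\rho)\times L^1(Z,\rho)$ such that, for almost every $z=(x,y)$,

$$V(y,w)\ge c(z)+\alpha(z)w\quad\text{for all }w,$$

and such that $\int\alpha\psi\,d\rho=0$. Its *value* is

$$D(\alpha,c)=\int c\,d\rho-\frac1{4\lambda}\Big\|\int\alpha K_x\,d\rho\Big\|^2 .$$

The vector integrals exist by Hölder's inequality. We say that the certificate *lives on* $A$ if $\alpha$ and $c$ vanish outside $A\times Y$.

**Lemma 6**

1. *For every Borel set $A$, $m(A)$ is the largest value of a certificate living on $A$.*
2. *If a certificate lives on a set of finite rank, then $\liminf_n m_n\ge D(\alpha,c)$ almost surely.*

**Proof** *Item 1.* Integrate the defining inequality of a certificate at $w=f(x)+g(x)$ and minimize over $f$. This gives $m(A)\ge D(\alpha,c)$.

For the converse, take all integrals over $A\times Y$. The functional

$$u\mapsto\inf_{f,g}\Big\{\int V(y,f+g+u)\,d\rho+\lambda\|f\|^2\Big\}$$

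is convex on $L^p(A\times Y,\rho)$ and bounded on bounded sets. It therefore has a subgradient $\alpha\in L^q$ at $0$. Substituting $u=v-f-g$ gives, for all $v\in L^p$, $f$ and $g$,

$$\int\big(V(y,v)-\alpha v\big)\,d\rho+\int\alpha(f+g)\,d\rho+\lambda\|f\|^2\ge m(A).$$

Varying $g$ shows that $\int\alpha\psi\,d\rho=0$. Minimizing over $f$ then yields

$$\int\big(V(y,v)-\alpha v\big)\,d\rho\ge m(A)+\frac1{4\lambda}\Big\|\int\alpha K_x\,d\rho\Big\|^2 . \tag{5}$$

Let $c(z)=\inf_w\{V(y,w)-\alpha(z)w\}$. Enumerate the rationals, starting with $0$. Then $c$ is the decreasing limit of the minima over the first $j$ rationals, and each such minimum has the form $V(y,v)-\alpha v$ with $v$ bounded and measurable. By (5) and monotone convergence, $c$ is integrable and $D(\alpha,c)\ge m(A)$. Extend $\alpha$ and $c$ by zero.

*Item 2.* The random vector $\xi=\alpha\psi$ is integrable, centered and finite dimensional. Work in the smallest subspace that contains it almost surely. On that subspace the operator

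$$M=\mathbb E\,\frac{\xi\otimes\xi}{1+\|\xi\|}$$

is invertible. Let $M_n$ and $\bar\xi_n$ be the sample versions of $M$ and $\mathbb E\xi$. Almost surely, $\beta_n=M_n^{-1}\bar\xi_n$ is eventually defined and tends to $0$. Put

$$t_i=\frac1{1+\|\beta_n\|}\Big(1-\frac{\langle\beta_n,\xi_i\rangle}{1+\|\xi_i\|}\Big).$$

For large $n$ we have $0\le 1-2\|\beta_n\|\le t_i\le1$ and $\sum_it_i\xi_i=0$. Since $V\ge0$,

$$V(y_i,w)\ge t_iV(y_i,w)\ge t_i\big(c(z_i)+\alpha(z_i)w\big).$$

Set $w=f(x_i)+g(x_i)$ and sum over $i$. The terms in $g$ cancel, and minimizing over $f$ gives

$$m_n\ge\frac1n\sum_it_ic(z_i)-\frac1{4\lambda}\Big\|\frac1n\sum_it_i\alpha(z_i)K_{x_i}\Big\|^2 .$$

The right side tends to $D(\alpha,c)$ by the strong law of large numbers. ■

**Proof** [of Theorem 3] Apply Lemma 5 to $\nu$. By its first item, $F_{X_k}\uparrow\widehat F$.

*Upper bound.* Fix $f$ and $n$. Let $\Omega_k$ be the event that none of $x_1,\dots,x_n$ lies in $X_\infty\setminus X_k$. By item 2 of Lemma 5, almost surely any offset can be given arbitrary values at the sample points outside $X_\infty$, without being changed on $X_k$. By (3), on $\Omega_k$ we therefore have

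$$F_n(f)\le\frac1n\sum_i\mathbf 1_{X_k}(x_i)\,V(y_i,f(x_i)+g(x_i))\qquad\text{for each }g\in\mathcal B.$$

Hence $\mathbb E[\mathbf 1_{\Omega_k}F_n(f)]\le F_{X_k}(f)$. Letting $k\to\infty$ gives $\mathbb EF_n(f)\le\widehat F(f)$.

The quantity $nF_n(f)$ is superadditive under concatenation of samples, because an infimum of a sum is at least the sum of the infima. Kingman's theorem now gives

$$\lim_nF_n(f)\le\widehat F(f)\qquad\text{almost surely.} \tag{6}$$

*Lower bound.* By Lemma 6, almost surely $\liminf_n m_n\ge m(X_k)$ for every $k$. The numbers $m(X_k)$ increase to a limit $m^*\le\widehat m$. Let $f^{(k)}$ be the corresponding minimizers. For $j>k$, inequality (4) and $F_{X_k}\le F_{X_j}$ give

$$\lambda\|f^{(j)}-f^{(k)}\|^2\le F_{X_k}(f^{(j)})+\lambda\|f^{(j)}\|^2-m(X_k)\le m(X_j)-m(X_k).$$

So $f^{(j)}$ converges to some $f^*$, and $F_{X_k}(f^*)+\lambda\|f^*\|^2\le m^*$ for every $k$. Thus $\widehat m\le m^*$, and $\liminf_n m_n\ge\widehat m$ almost surely.

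*Conclusion.* By (4),

$$\lambda\|\widehat f^\lambda-f_n^\lambda\|^2+m_n\le F_n(\widehat f^\lambda)+\lambda\|\widehat f^\lambda\|^2 .$$

By (6), the right side has limit at most $\widehat m$. Together with the lower bound, this proves both assertions. ■

**Proof** [of Proposition 4] If $u\in\widehat{\mathcal B}$ and $A$ has finite rank, then $F_A(f)\le\int V(y,f+u)\,d\rho$. This gives one inequality.

For the other, choose $g_k\in\mathcal B$ with $\int_{X_k\times Y}V(y,f+g_k)\,d\rho\le\widehat F(f)+1/k$. For each $j$, the growth assumption makes $(g_k)$ a bounded sequence in a finite-dimensional subspace of $L^p(X_j,\nu)$. A diagonal subsequence converges in each of these subspaces to a function $u$. Then

$$\int_{X_\infty\times Y}V(y,f+u)\,d\rho\le\widehat F(f),$$

and the growth assumption shows that $u$ is $p$-integrable on $X_\infty$.

Outside $X_\infty\times Y$, set $u=w(y)-f(x)$, where $w(y)$ is the least zero of $V(y,\cdot)$. Since $b'|w(y)|^p\le a(y)$, the extended function belongs to $\widehat{\mathcal B}$. It attains $\widehat F(f)$. ■

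## 5. When the Limit Is the Continuous Solution

The relaxed problem and Problem (2) can differ. We now characterize the offset spaces for which their penalized parts never do.

### 5.1 Main Theorem

**Theorem 7** *The following conditions on $\mathcal B$ are equivalent.*

1. *$\mathcal B$ is faithful.*
2. *For every annihilator $\mu$ there are Borel functions $0\le h_1\le h_2\le\dots\le1$ that tend to $1$ $|\mu|$-almost everywhere, such that each $h_j$ vanishes outside a set of finite rank and each $h_j\mu$ is an annihilator.*
3. *For every admissible $(\rho,V,K)$ and every $\lambda>0$, $f_n^\lambda\to f^\lambda$ in $\mathcal H$ almost surely.*
4. *For some $\lambda>0$, some Lipschitz margin loss and some bounded separating kernel $K$, $f_n^\lambda\to f^\lambda$ in probability for every $\rho$ on $X\times\{\pm1\}$ with $\int\|\psi\|\,d\nu<\infty$.*

*Under these conditions, for admissible $(\rho,V,K)$, also $m_n\to m$ almost surely whenever $\nu$ is carried by countably many sets of finite rank.*

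The criterion involves neither the loss nor the penalized space. By condition 4, convergence for one hinge-loss machine with a separating kernel already implies convergence in every admissible problem. When the criterion fails, no choice of $\lambda$ helps.

**Proposition 8** *Let $\mu$ be an annihilator such that $|\mu|$ is a free probability measure, and write $\mu=\sigma|\mu|$ with $\sigma=\pm1$. Let $\rho$ be the law of $(x,\sigma(x))$ for $x\sim|\mu|$. Let $V$ be a margin loss and $K$ a bounded separating kernel, with $(\rho,V,K)$ admissible.*

1. *Almost surely, $f_n^\lambda=0$ and $m_n=0$ for all $n$ and all $\lambda>0$.*
2. *Every $g\in\mathcal B$ has $I[g]\ge\phi(0)>0$. Hence, almost surely, every solution of (1) has expected risk at least $\phi(0)$.*
3. *$f^\lambda\neq0$ for every $\lambda>0$, and $m\to0$ as $\lambda\to0$.*

### 5.2 Proof

**Proof** [of Proposition 8] The labels are a function of the inputs, and $|\mu|$ is free. So $F_n\equiv0$ almost surely, which gives item 1.

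By convexity,

$$I[g]\ge\phi(0)+\phi'(0)\int g\,d\mu=\phi(0).$$

This gives item 2, and shows that $F_X(0)=\phi(0)$.

Since $K$ is separating, some $f\in\mathcal H$ has $\int f\,d\mu>0$. The derivative of $t\mapsto I[tf]+\lambda t^2\|f\|^2$ at $0$ is $\phi'(0)\int f\,d\mu<0$. Thus $m<F_X(0)$, and so $f^\lambda\ne0$. Finally, a separating kernel makes $\mathcal H$ dense in $L^p(\nu)$. Therefore $\inf_{\mathcal H}I=0$, and $m\to0$ as $\lambda\to0$. ■

The theorem needs two more lemmas.

**Lemma 9** *If an annihilator $\mu$ is carried by a set of finite rank and $|\mu|$ is free, then $\mu=0$.*

**Proof** Let $d$ be the rank of the set. Any $d+1$ of its points have dependent vectors $\psi(x)$. Freeness therefore forces $\mu$ to consist of at most $d$ atoms, whose vectors are independent. Then $\int\psi\,d\mu=0$ gives $\mu=0$. ■

A *piece* of an annihilator $\mu$ is a nonzero annihilator $h\mu$, where $0\le h\le1$ and $h$ vanishes outside a set of finite rank. The next lemma is the central step.

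**Lemma 10** *If $\mathcal B$ is faithful, then every annihilator $\mu\ne0$ has a piece.*

**Proof** Suppose that $\mu$ has no piece. We construct a nonzero annihilator whose total variation is free. Write $\mu=\sigma\pi$ with $\pi=|\mu|$ and $\sigma=\pm1$. Put $\xi=\sigma\psi$, and apply Lemma 5 to $\pi$.

*Step 1: removing a null set.* Call a set *pointed* if no nontrivial finite nonnegative combination of the vectors $\xi(x)$, for $x$ in the set, vanishes. We claim that every Borel set $A$ with $\xi(A)$ in a subspace $W$ of finite dimension $d$ becomes pointed after a null set is removed.

We argue by induction on $d$. If $\pi(A)=0$, remove all of $A$. Otherwise consider

$$\Gamma=\Big\{\int_Ah\,\xi\,d\pi:\ h\ge0\text{ bounded},\ \int_Ah\,d\pi=1\Big\}.$$

This is a nonempty convex subset of $W$. It does not contain $0$, because $\mu$ has no piece. In particular $d\ge1$, and some nonzero $v\in W$ satisfies $\langle v,\gamma\rangle\ge0$ for all $\gamma\in\Gamma$. It follows that $\langle v,\xi\rangle\ge0$ almost everywhere on $A$.

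Remove the exceptional set. A vanishing nonnegative combination can now involve only points of $A\cap\{\langle v,\xi\rangle=0\}$, and the induction hypothesis applies to that set. This proves the claim.

Apply the claim to each $X_k$ and remove all the resulting null sets. We obtain a pointed Borel set $X'\subset X_\infty$ with $\pi(X_\infty\setminus X')=0$.

*Step 2: passing to atoms.* Put $X_0=\emptyset$. On each set $X'\cap(X_k\setminus X_{k-1})$, the map $\xi$ is finite dimensional. By Richter's theorem we can replace $\pi$ on that set by finitely many atoms in it, preserving the integrals of $\xi$, $\|\xi\|$ and $1$.

List all these atoms as $x_j$, $j\ge1$, with masses $a_j^0>0$, and put $\xi_j=\xi(x_j)$. If $\pi(X\setminus X_\infty)>0$, add an index $0$ with

$$a_0^0=1,\qquad \xi_0=\int_{X\setminus X_\infty}\xi\,d\pi .$$

The index set $J$ is countable and nonempty, and

$$\sum_{j\in J}a_j^0\,\xi_j=0,\qquad\sum_{j\in J}a_j^0(1+\|\xi_j\|)<\infty .$$

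*Step 3: an extreme point.* Choose weights $w_j\ge1+\|\xi_j\|$ with $\sum_ja_j^0w_j<\infty$. If $J$ is infinite, choose them so that also $\|\xi_j\|/w_j\to0$. Consider the convex set

$$\mathcal C=\Big\{a\in[0,\infty)^J:\ \sum_ja_jw_j\le1,\ \ \sum_ja_j\xi_j=0\Big\}.$$

Under the first constraint, the series $\sum_ja_j\xi_j$ converges uniformly in $a$. So $\mathcal C$ is compact in the product topology. It contains a positive multiple of $a^0$. By the Krein–Milman theorem it has an extreme point $a\ne0$, and necessarily $\sum_ja_jw_j=1$.

We claim that the vectors $\xi_j$ with $j\ge1$ and $a_j>0$ are linearly independent. Otherwise $\sum_jd_j\xi_j=0$ for a finitely supported $d\ne0$, with $d_0=0$ and with support inside that of $a$. Put

$$e=d-\Big(\sum_jd_jw_j\Big)a .$$

Then $a\pm\varepsilon e\in\mathcal C$ for small $\varepsilon>0$, so $e=0$. Thus $a$ is a multiple of $d$, which means that $a$ is finitely supported and $a_0=0$. This is impossible because $X'$ is pointed.

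*Step 4: the contradiction.* Taking $a_0=0$ if $0\notin J$, define

$$\mu'=\sum_{j\ge1}a_j\,\sigma(x_j)\,\delta_{x_j}+a_0\,\mu|_{X\setminus X_\infty}.$$

This is a nonzero annihilator. The vectors $\psi(x_j)$ at its atoms are independent and lie in $E$. By Lemma 5, the vectors at points sampled from its remaining part are almost surely independent modulo $E$. Hence $|\mu'|$ is free, contrary to faithfulness. ■

**Proof** [of Theorem 7]

*1 ⇒ 2.* Starting from $\mu$, repeatedly subtract from the current remainder a piece whose total variation is at least half the supremum over all its pieces. Stop if the remainder vanishes. The remainders are annihilators $r_j\mu$ with $1\ge r_j\downarrow r$, and $r\mu$ is an annihilator by dominated convergence.

If $r\mu\ne0$, then Lemma 10 gives it a piece, of total variation $\delta>0$ say. This is also a piece of every $r_j\mu$. Each step would then remove mass at least $\delta/2$, which is impossible. So $r\mu=0$, and $h_j=1-r_j$ has the required properties.

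*2 ⇒ 3.* Apply Lemma 5 to $\nu$. We first dispose of $X\setminus X_\infty$. If $\theta\in L^q(\nu)$ is orthogonal to $\mathcal B$, then $\theta\nu$ is an annihilator. By condition 2 and Lemma 5, $\theta$ vanishes almost everywhere outside $X_\infty$. By the Hahn–Banach theorem, the closure of $\mathcal B$ in $L^p(\nu)$ thus contains every $L^p$ function that vanishes on $X_\infty$. Since $I$ is continuous on $L^p(\nu)$, we obtain

$$F_X=F_{X_\infty}+\Delta,\qquad\Delta=\inf_{u\in L^p(\nu)}\int_{(X\setminus X_\infty)\times Y}V(y,u(x))\,d\rho . \tag{7}$$

The constant $\Delta$ does not depend on $f$. Hence $f^\lambda$ minimizes $F_{X_\infty}+\lambda\|\cdot\|^2$.

By Lemma 6, some certificate $(\alpha,c)$ living on $X_\infty$ has value $m(X_\infty)$. Let $\theta=\mathbb E[\alpha\mid x]$. Then $\mu=\theta\nu$ is an annihilator, and condition 2 supplies functions $h_j$ for it. Define $t_j:X\to[0,1]$ by

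$$t_j=h_j\ \text{ on }\{\theta\ne0\},\qquad t_j=\mathbf 1_{X_j}\ \text{ on }\{\theta=0\}.$$

We have $V\ge t_jV$ and $\int t_j\alpha\psi\,d\rho=\int h_j\psi\,d\mu=0$. So $(t_j\alpha,t_jc)$ is a certificate living on a set of finite rank, and its value is at most $\widehat m$. Moreover $t_j\to1$ almost everywhere on $X_\infty$. Dominated convergence gives $m(X_\infty)\le\widehat m$.

On the other hand $\widehat F\le F_{X_\infty}$, so (4) yields

$$\lambda\|f^\lambda-\widehat f^\lambda\|^2\le\widehat F(f^\lambda)+\lambda\|f^\lambda\|^2-\widehat m\le m(X_\infty)-\widehat m\le0 .$$

Therefore $\widehat f^\lambda=f^\lambda$ and $\widehat m=m-\Delta$. Theorem 3 gives condition 3. It also gives the last assertion of the theorem, since $\Delta=0$ when $\nu(X_\infty)=1$.

*3 ⇒ 4.* Take the hinge loss and any bounded separating kernel.

*4 ⇒ 1.* If $\mathcal B$ is not faithful, Proposition 8 applies with $p=1$. It gives a distribution for which $f_n^\lambda=0\ne f^\lambda$ for all $n$. ■

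### 5.3 Examples and Counterexamples

**Corollary 11**

1. *Let $(D_j)$ be a countable Borel partition of $X$, and let $K^{\mathcal B}(x,x')=\sum_j\mathbf 1_{D_j}(x)\mathbf 1_{D_j}(x')K_j(x,x')$, where each $K_j$ has a finite-dimensional RKHS. Then $\mathcal B$ is faithful.*
2. *A faithful space remains faithful when finitely many Borel functions are added to it.*

**Proof** In item 1, the restriction of an annihilator to $D_j$ is an annihilator carried by a set of finite rank. Apply Lemma 9.

For item 2 it suffices to add one function $u$, that is, to add $u(x)u(x')$ to the kernel. Let $\mu\ne0$ be an annihilator of the enlarged space. By condition 2 of Theorem 7, $\mu=\sum_j\mu_j$, where the $\mu_j$ are pieces of $\mu$ with respect to $\mathcal B$. The numbers $s_j=\int u\,d\mu_j$ sum to zero. So either some $s_j=0$, or $s_i>0>s_j$ for some $i,j$.

Accordingly, $\mu_j$ or $|s_j|\mu_i+s_i\mu_j$ is a nonzero annihilator of the enlarged space. It is carried by a set of finite rank and is absolutely continuous with respect to $|\mu|$. By Lemma 9, $|\mu|$ is not free. ■

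Item 1 covers piecewise polynomials with countably many jumps. Requiring continuity can destroy faithfulness.

**Example 1** Let $X=[0,\infty)$, let $\Lambda_j(x)=\max\{0,1-|x-j|\}$ for $j\ge0$, and let $K^{\mathcal B}(x,x')=\sum_j\Lambda_j(x)\Lambda_j(x')$. Then $\mathcal B$ consists of continuous linear splines with integer knots. Put

$$\mu=\tfrac13\delta_0+\sum_{j\ge1}(-\tfrac12)^j\,\delta_{j-2/3}.$$

At the point $j-2/3$ we have $\Lambda_{j-1}=2/3$ and $\Lambda_j=1/3$. It follows that $\int\Lambda_j\,d\mu=0$ for all $j\geq0$. Number the atoms from $0$. The function $\Lambda_j$ is nonzero at the $j$-th atom and vanishes at all earlier ones, so $|\mu|$ is free. Hence $\mathcal B$ is not faithful.

## 6. Factorial Offsets

Let $X=\mathbb N^r$, and let $\mathcal A$ be a nonempty family of subsets of $\{1,\dots,r\}$, none contained in another. We call its members *generators*. The kernel

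$$K^{\mathcal B}(x,x')=\sum_{A\in\mathcal A}\mathbf 1\{x_A=x'_A\}$$

gives the offsets $\sum_{A\in\mathcal A}g_A(x_A)$ with $g_A\in\ell^2$. These are the fixed effects of a hierarchical analysis of variance model.

**Theorem 12** *This offset space is faithful if and only if $\mathcal A$ has at most two generators.*

By Theorem 7 and Corollary 11, two-way fixed effects give the correct penalized part and optimal value in the limit, even with finitely many further unpenalized covariates. Every model with three or more generators admits the failure of Proposition 8, for the square loss as well as for the hinge and logistic losses.

**Proof** An annihilator is a summable array whose $A$-margins vanish for all $A\in\mathcal A$. Call a nonzero annihilator a *witness* if its support carries no nonzero finitely supported annihilator. Since $X$ is countable, $\mathcal B$ is faithful exactly when there is no witness. The levels of a factor may be renamed by any countable set.

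*At most two generators.* Let the generators be $A$ and $A'$, possibly equal. Form a bipartite multigraph whose two vertex classes are the values of $x_A$ and of $x_{A'}$, with one edge for each point in the support of a witness $\mu$. A cycle with alternating signs would be a finitely supported annihilator. So the graph is a forest.

Delete an edge $e$, and consider the component containing its $A$-endpoint. Add the $A$-margins of $\mu$ at the vertices of this component, and subtract the $A'$-margins. The sums converge absolutely, and every edge other than $e$ cancels. Thus $\mu(e)=0$, a contradiction.

*At least three generators.* We build witnesses for a short list of models, and then reduce every other model to the list.

(a) *Generators $\{1\},\{2\},\{3\}$.* Put

$$\mu_1=2\delta_{(0,0,0)}-\sum_{j\ge0}(-\tfrac12)^j\big(\delta_{(j+1,j,j)}+\delta_{(j,j+1,j)}+\delta_{(j,j,j+1)}\big).$$

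Each margin equals $2-2=0$ at level $0$, and $-(-\frac12)^{j-1}-2(-\frac12)^j=0$ at level $j\ge1$.

Consider a finitely supported annihilator on the support of $\mu_1$, and suppose that $j$ is the largest index of a triple of points that it uses. The three margins at level $j+1$ force its three coefficients of index $j$ to vanish. So it is a multiple of $\delta_{(0,0,0)}$, and hence zero. Thus $\mu_1$ is a witness. The example of Section 1 is that of Proposition 8 with $\mu=\mu_1/8$.

(b) *Generators $\{1,2\},\{1,3\},\{2,3\}$.* Index the coordinates of $\omega\in\mathbb N^3$ by $t\in\mathbb Z/3$, and put

$$\mu_2=\sum_\omega\mu_1(\omega)\sum_{t\in\mathbb Z/3}\big(\delta_{(t,\,(t,\omega_t),\,\omega)}-\delta_{(t+1,\,(t,\omega_t),\,\omega)}\big).$$

Consider any summable array on the support of $\mu_2$. Its $\{2,3\}$- and $\{1,3\}$-margins vanish exactly when, for each $\omega$, its six coefficients are a multiple $d(\omega)$ of the displayed signs. In that case, its $\{1,2\}$-margin vanishes exactly when the three one-dimensional margins of $d$ vanish. By (a), $\mu_2$ is a witness.

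(c) *All subsets of size $k-1$ of a set of size $k\ge3$.* The array $\mu_2\otimes(\delta_0-\delta_1)^{\otimes(k-3)}$ has vanishing margins. Take a finitely supported annihilator on its support, and fix the last $k-3$ coordinates. The resulting slice is a finitely supported annihilator for model (b) on the support of $\mu_2$, so it vanishes. Hence this array is a witness.

(d) *The path $\{1,2\},\{2,3\},\{3,4\}$, and the cycle obtained by adding $\{1,4\}$.* Push $\mu_2$ forward by the respective injections

$$(u,v,w)\mapsto(v,u,w,v),\qquad(u,v,w)\mapsto(u,v,w,(u,w)).$$

In both cases each generator records exactly one of the pairs $(u,v)$, $(u,w)$, $(v,w)$, and every pair is recorded. So annihilators on the image correspond to annihilators for model (b), and the image of $\mu_2$ is a witness.

*Reduction.* If the factors outside a set $U$ are held fixed, we obtain the model generated by the sets $A\cap U$. A witness for that model is a witness for $\mathcal A$. We may therefore discard the factors that occur in no generator. Call a set of factors a *face* if it is contained in a generator.

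If some minimal non-face $U$ has at least three elements, the restriction to $U$ is model (c).

Otherwise, let $G$ be the graph whose edges are the two-element non-faces. The generators are then the maximal independent sets of $G$. Delete the isolated vertices, which does not change the number of such sets.

Suppose that $G$ contains no triangle, no induced path on four vertices, and no induced pair of disjoint edges. If $G$ is nonempty, the last condition makes it connected. The second then gives diameter at most two, and the first two together exclude odd cycles. So $G$ is empty or complete bipartite, and it has at most two maximal independent sets, contrary to assumption.

Hence $G$ contains one of the three subgraphs. Restricting to its vertices gives, respectively, model (a), the path in (d), or the cycle in (d). ■

## 7. The Risk of the Fitted Offset

The positive part of Theorem 7 concerns the penalized part and the optimal value. One might hope that a careful choice among the optimal offsets also makes the expected risk converge. This is false already for a three-dimensional offset space with a bounded kernel.

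**Proposition 13** *Let $X=[0,1]^2$, let $\mathcal B$ be the affine functions, let $V$ be the hinge loss, and let $K$ be bounded. Consider any rule that assigns to each sample a solution $(f,g)$ of (1), for some $\lambda>0$ that may depend on the sample. There are a distribution $\rho$ with $\inf_{\mathcal B}I=0$ and sample sizes $n_1<n_2<\cdots$ such that, at sample size $n_k$,*

$$\mathbb P\big(I[f+g]\ge k\big)\ge3/8 .$$

**Proof** We start with unit mass at the point $(0,1)$, labelled $+1$, and move mass from it to new atoms on the two vertical edges of the square. We maintain open intervals $P_k$ and $Q_k$, starting with $P_0=Q_0=(0,1)$. Atoms on the left edge will lie above $P_k$ if positive and below it if negative. The same will hold on the right edge with $Q_k$.

Every sample is then strictly separated by a line. So every solution of (1) has $f=0$ and satisfies $y_ig(x_i)\ge1$ for all $i$.

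Put $n_0=1$ and $\varepsilon_k=4^{-k-1}/n_{k-1}$. At stage $k\ge1$, choose $n_k>n_{k-1}$ with $2(1-\varepsilon_k)^{n_k}\le1/8$. This also determines $\varepsilon_{k+1}$. Let $Q_{k-1}$ have midpoint $v$ and length $L$. Choose an interval $P_k$, with closure inside $P_{k-1}$, whose length $\gamma$ is so small that

$$\varepsilon_{k+1}\,\frac{L}{2\gamma}\ge k .$$

On the left edge, place mass $\varepsilon_k$ at each endpoint of $P_k$, with label $+1$ above and $-1$ below. Call the current distribution $\rho_k$.

With probability at least $7/8$, a sample of size $n_k$ from $\rho_k$ contains both new atoms. On that event the vertical slope of $g$ is at least $2/\gamma$. Its intersection with one of the events $\{g(1,v)\le0\}$ and $\{g(1,v)\ge0\}$ has probability at least $7/16$.

In the first case, place mass $\varepsilon_{k+1}$ with label $+1$ at $(1,v-L/4)$, and let $Q_k$ be the middle third of $(v-L/2,v-L/4)$. In the second case, use label $-1$ at $(1,v+L/4)$, and the middle third of $(v+L/4,v+L/2)$. On the chosen event, the loss of $g$ at this atom is at least $L/(2\gamma)$. The atom thus contributes at least $k$ to the risk.

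The total mass moved in all stages is at most $1/4$, so the construction defines a distribution $\rho$. The mass moved after $\rho_k$ is formed equals

$$3\sum_{j>k}\varepsilon_j\le\frac1{16\,n_k}.$$

The laws of samples of size $n_k$ from $\rho$ and from $\rho_k$ therefore differ by at most $1/16$ on any event. This gives the bound $7/16-1/16=3/8$.

Finally, choose $u^*\in\bigcap_kP_k$ and $v^*\in\bigcap_kQ_k$. These exist because the closure of each interval lies in the preceding one. The line through $(0,u^*)$ and $(1,v^*)$ strictly separates all the atoms. Scaling the corresponding affine function and using dominated convergence gives $\inf_{\mathcal B}I=0$. ■

## 8. Conclusion

The representer theorem of De Vito et al. holds for every offset space with the required moment. Its interpretation as a description of the large-sample limit holds for the penalized part, in all admissible problems, exactly when the offset space is faithful. The boundary lies between two and three fixed effects, and between piecewise linear offsets with and without jumps. For the risk of the full estimator, even a finite-dimensional offset space does not suffice.

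Our convergence results are for a fixed regularization parameter and give no rates. We have not characterized the offset spaces for which some choice of the optimal offset also makes the expected risk converge.

## Appendix A. Standard Results Used in the Proofs

**Convex functionals** (Phelps, 1993). A real-valued convex function on a Banach space that is bounded on bounded sets is continuous and has a subgradient at every point.

**Kingman's theorem** (Kingman, 1968). Let $z_1,z_2,\dots$ be independent and identically distributed. Let $T_n\ge0$ be measurable functions satisfying

$$T_{n+k}(z_1,\dots,z_{n+k})\ge T_n(z_1,\dots,z_n)+T_k(z_{n+1},\dots,z_{n+k}),$$

and suppose that $\gamma=\sup_n\mathbb ET_n/n$ is finite. Then $T_n/n\to\gamma$ almost surely. In our application $T_n=nF_n(f)$, which is measurable because $\mathcal B$ is separable.

**Richter's theorem** (Richter, 1957). Given finitely many integrable real functions on a finite measure space, there is a finitely supported positive measure on the same space that gives each of them the same integral.

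We also use the strong law of large numbers for integrable random vectors in a separable Hilbert space, and the Krein–Milman theorem: a compact convex subset of a Hausdorff locally convex space is the closed convex hull of its extreme points.
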